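# How Much Noise Can Stable Shared Filters Fit? Step-Size Exponents for Two-Layer Networks with a Dense Readout

Claude

*Autonomous unpublished manuscript*

**Abstract**

Small receptive fields are thought to prevent memorization by letting the stability of gradient descent act on low-dimensional patches. The supporting theory covers two-layer ReLU networks that pool their shared filters or do not share filters. It leaves open shared filters followed by a dense readout. We ask how many noisy labels a bounded network of sharpness at most $2/\eta$ can fit to a constant below the noise floor. For a fixed input law with bounded, absolutely continuous patches, this capacity is $O(\eta^{-2})$ in the two known designs. A dense readout can raise it greatly. Take uniform inputs on a sphere of large enough dimension and $J\ge8$ receptive fields of size $m\ge6$, with $m$ divisible by three. Suppose the fields are aligned, meaning that each coordinate has the same position in every field containing it. Then the worst-case capacity is $\widetilde\Theta(\eta^{-s})$, where
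$$s=\min\{2m/3-1,\ 2\lfloor\log_2J\rfloor-3\}.$$
For arbitrary fields of size $m\ge3$ and any fixed law with bounded, absolutely continuous patches, the capacity is $\widetilde O(\eta^{-m})$. For even $m\ge4$, a non-overlapping convolution on a suitable law attains $\widetilde\Omega(\eta^{-(m-1)})$. The upper bounds concern fitting of the training sample, not test error.

## 1. Introduction

Liang et al. (2026a) trace the success of patch-based denoisers to the implicit regularization of gradient descent. They study two-layer ReLU networks below the edge of stability (BEoS), where the top Hessian eigenvalue is at most $2/\eta$ for step size $\eta$. On the sphere $\mathbb S^{d-1}$, their generalization bound approaches $(\eta^2n)^{-1/6}$ as $d$ grows, for every fixed patch size $m$. It holds for shared filters with average pooling and for unshared filters.

Their Remark G.4 singles out a third design that their method does not reach. It shares filters across the patches $p_1,\dots,p_J$ and gives each location its own output weight:
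$$f_\theta(x)=\beta+\sum_{k=1}^K\sum_{j=1}^Jv_{kj}\,\phi(w_k\cdot p_j-b_k),\qquad\phi(z)=\max\{z,0\}.\tag{1}$$
We call this a *dense readout*. It represents the same functions as the unshared network and sees the same patches. Does stability regularize it equally well?

We show that it can be far weaker, and we determine by how much. The reason is visible in the gradient. With $\omega_k=(w_k,b_k)$ and $\tilde p_j=(p_j,-1)$,
$$G_k(x):=\nabla_{\omega_k}f_\theta(x)=\sum_jv_{kj}\,\mathbb 1\{\omega_k\cdot\tilde p_j>0\}\,\tilde p_j.\tag{2}$$
A signed readout can take a finite difference of order $q$ across locations. The gradient is then supported on a thin slab and oscillates across it. Many such filters together can fit about $\eta^{-(2q-3)}$ random labels (Section 4).

Cancellation also obstructs upper bounds, because sharpness need not control the size of $v_k$. We work with the gradients $G_k$ directly. At each scale we project out, sample by sample, the patches near the activation boundary. This gives a bound with exponent $m$ for any law with bounded, absolutely continuous patches (Theorem 5.1).

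For aligned fields on the sphere, low-degree harmonics limit how much cancellation is possible. This gives an upper bound that matches the construction when $m\ge6$ is divisible by three and $J\ge8$ (Theorem 5.2 and Corollary 5.3).

## 2. Related Work

**Stability and implicit regularization.** Mulayoff et al. (2021), Nacson et al. (2023), Qiao et al. (2024) and Liang et al. (2025) convert a sharpness bound into a weighted path-norm bound. Liang et al. (2026c) split the input space by half-space depth, a device we borrow. The closest results are those of Liang et al. (2026a;b) for pooled and unshared sparse networks. We know of no published bound on stable noise fitting for (1).

**Weight sharing.** Wang & Wu (2023) and Lahoti et al. (2024) prove sample-complexity advantages of convolutional over locally connected networks. Mori & Weber (2026) describe the online SGD dynamics of both. Liang et al. (2026a, Appendix H) argue, using a pooled model, that sharing makes memorization harder. Our examples show that it can have the opposite effect without pooling.

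**Memorization.** Nguyen & Hein (2018) and Dirksen et al. (2026) bound the size a convolutional network needs to interpolate. We leave size free and constrain sharpness. Wen et al. (2023) and Liang et al. (2026a;c) build flat interpolants by cutting off extreme points with half-spaces. Our construction needs no extreme patches.

**Tools.** Vanishing moments of ridge functions underlie ridgelet analysis (Candès, 1999). Lemma A.1 is a form of the locality of Radon inversion in odd dimensions (Helgason, 1999). The upper bounds use chaining (Dudley, 1967) and a condition number in the spirit of Hoffman (1952). Bach (2017) applies the Funk–Hecke formula to ReLU units. Lemma C.4 is the product-set form of the support bound for null designs (Frankl & Pach, 1983).

## 3. Stability Bounds the Filter Gradients

### 3.1. Setup

**Receptive fields.** Let $S_1,\dots,S_J\subset[d]$ be distinct sets of size $m$. The patch $p_j=\pi_jx$ lists the coordinates in $S_j$ in increasing order. A position in this list is a *slot*. The fields are *aligned* if each coordinate has the same slot in all fields containing it. Disjoint patches are aligned, also after a common conditioning vector is prepended to each. Overlapping sliding windows are not.

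**Data.** The sample consists of $n\ge3$ i.i.d. pairs with $\|p_j\|\le1$ and $|y|\le1$. Put $f^*(x)=\mathbb E[y\mid x]$ and $\xi=y-f^*(x)$. We write $P$ and $P_n$ for population and sample averages, and $\|g\|_n^2=P_n\|g\|^2$. The empirical risk is $\widehat R(f)=P_n(f-y)^2$, and the loss is $\mathcal L=\widehat R/2$.

**Stable networks.** For $0<\eta\le1$, let $\Theta(\eta)$ contain all parameters, of any finite width, such that no training preactivation is zero, $\lambda_{\max}(\nabla^2\mathcal L)\le2/\eta$, and $|f_\theta|\le1$ on the support of $x$.

**Definition 3.1 (Noise-fitting capacity).** For $\gamma>0$, let
$$\mathrm{Mem}_n(\eta)=\mathbb E\sup_{\theta\in\Theta(\eta)}\big(\widehat R(f^*)-\widehat R(f_\theta)\big)_+,\qquad N_\gamma(\eta)=\sup\{n:\mathrm{Mem}_n(\eta)\ge\gamma\}.$$

Thus $\mathrm{Mem}_n$ measures how far a stable network can push its training error below the noise floor. Constants $c,C,n_0$ may depend on the input law, the fields and $\gamma$. They never depend on $n$, $\eta$ or the width. Tildes hide powers of $\log(1/\eta)$ as $\eta\to0$.

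### 3.2. The Baseline

The path-norm bounds of Liang et al. (2026a) have the following consequence, derived in Appendix B.

**Proposition 3.2 (Pooled and unshared networks).** *Suppose each patch has a density on $\mathbb R^m$. If (1) is replaced by the pooled or the unshared architecture, then $\mathrm{Mem}_n(\eta)\le\gamma+C/(\eta\sqrt n)$ for every $\gamma>0$. Hence $N_\gamma(\eta)=O(\eta^{-2})$.*

### 3.3. What Survives with a Dense Readout

Write $\psi_k=\sum_jv_{kj}\phi(\omega_k\cdot\tilde p_j)=\omega_k\cdot G_k$ and $T=P_n[\nabla f_\theta\nabla f_\theta^\top]$. The only nonzero second derivatives of $f_\theta$ couple $\omega_k$ with $v_k$. Therefore
$$\|\nabla^2\mathcal L-T\|\le\sqrt J\,\max_{k,j}\big\|P_n[(f_\theta-y)\mathbb 1\{\omega_k\cdot\tilde p_j>0\}\tilde p_j]\big\|.\tag{3}$$
On $\Theta(\eta)$ this gives $\|T\|\le\Lambda:=2/\eta+2\sqrt{2J}$. For every scalar function $h$ and every set $\mathcal K$ of filters, it follows that
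$$\sum_k\|P_n[hG_k]\|^2+\sum_{k,j}\big(P_n[h\,\phi(\omega_k\cdot\tilde p_j)]\big)^2\le\Lambda\|h\|_n^2,\tag{4}$$
$$\sum_k\|G_k\|_n^2\le n\Lambda,\qquad\Big\|\sum_{k\in\mathcal K}\psi_k\Big\|_n^2\le\Lambda\sum_{k\in\mathcal K}\|\omega_k\|^2.\tag{5}$$
The first inequality in (5) uses $\operatorname{rank}T\le n$. The other two inequalities bound the Jacobian and its transpose.

The path-norm argument uses (4) with $h=1$. With signed readouts, $P_nG_k$ can vanish even when $v_k$ is large.

## 4. Cancellation Across Locations Lets Stable Networks Fit Noise

### 4.1. A Toy Example: Eight Patches

Let every field contain the coordinates $1,2,3$ and one coordinate from each of $\{4,5\}$, $\{6,7\}$ and $\{8,9\}$. The eight fields form a cube, and we give its vertices alternating readout signs. Take a filter with a unit vector $u$ in the first three slots and entries of order $\varepsilon$ in the others.

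Outside a slab of width about $\varepsilon$, all eight gates agree and (2) vanishes. Across the slab, the gradient has mean zero. Now choose $u$ and the bias at random. In three dimensions, the projection of a fixed vector onto $u$ is uniform on an interval. So the gradients at two inputs are exactly uncorrelated once their first three coordinates are a few $\varepsilon$ apart. This suggests that about $\varepsilon^{-3}$ samples can be fitted separately at sharpness about $1/\varepsilon$.

### 4.2. Each Order of Cancellation Adds Two to the Exponent

**Definition 4.1.** The patches *cancel to order* $q\ge3$ if the following conditions hold.

1. The first $2q-3$ slots of all patches hold a common vector $z$, which has a bounded density.
2. Some $\sigma\in\mathbb R^J\setminus\{0\}$ satisfies $\sum_j\sigma_jQ(p_j)=0$ on the support of $x$, for every polynomial $Q$ of degree less than $q$.
3. For some unit vector $e$, the numbers $e\cdot p_j$ with $\sigma_j\ne0$ are almost surely distinct.

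**Theorem 4.2 (Stable noise fitting).** *Suppose the patches cancel to order $q\ge3$, and the labels are uniform signs independent of the inputs. Put $s=2q-3$. For all $n\ge n_0$ and $0<\eta\le1$,*
$$\mathrm{Mem}_n(\eta)\ge\min\Big\{c,\ \frac{n^{-1/s}}{\eta\log n}\Big\}.$$
*Hence $N_\gamma(\eta)=\widetilde\Omega(\eta^{-s})$ for all sufficiently small $\gamma$.*

The proof is in Appendix A. We apply the theorem to two examples.

**The cube.** Let $q\ge3$, $m\ge3q-3$ and $d\ge m+q$, and let $x$ be uniform on $\mathbb S^{d-1}$. Consider the $2^q$ aligned fields
$$S_\iota=[m-q]\cup\{m-q+2r-\iota_r:1\le r\le q\},\qquad\iota\in\{0,1\}^q.$$
The first condition holds because $2q-3\le m-q\le d-2$. The patch is an affine function of $\iota$, so $\sigma_\iota=(-1)^{|\iota|}$ gives the second. Taking $e=\mathbf 1/\sqrt m$ gives the third. Further fields that do not share $z$ may be added with $\sigma_j=0$, since the proof uses the first condition only where $\sigma_j\neq0$.

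**The ramp.** Let $m\ge4$ be even and $q=m/2+1$. Draw $p_0$ uniformly from the ball of radius $1/2$ in $\mathbb R^m$. Let $x$ concatenate the disjoint patches $p_j=p_0+\frac j{2q}e_m$ for $0\le j\le q$. This is a signal with $m$ channels, one of which varies linearly with position. Every patch has a density. The conditions hold with $\sigma_j=(-1)^j\binom qj$ and $e=e_m$, and they give $s=m-1$.

With random sign labels, every predictor has population risk at least one. So Theorem 4.2 also bounds the expected worst generalization gap from below. For $m=12$, $J=32$ and fixed $\eta$, the cube gives a gap of order at least $n^{-1/7}/\log n$. For $d\ge49$ this decays more slowly than the rate in Theorem 5.4 of Liang et al. (2026a).

## 5. Patch Size and Patch Count Limit the Effect of Cancellation

### 5.1. A Bound for Arbitrary Receptive Fields

**Theorem 5.1 (General upper bound).** *Let $m\ge3$, and suppose each patch has a density on the unit ball of $\mathbb R^m$. For every $\gamma>0$,*
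$$\mathrm{Mem}_n(\eta)\le\gamma+C\,\eta^{-1}n^{-1/m}\sqrt{\log n}.$$
*Hence $N_\gamma(\eta)=\widetilde O(\eta^{-m})$.*

The proof is in Appendix B. The fields and the dependence between patches are arbitrary, so the theorem covers ordinary convolutions. For even $m$, the ramp shows that the exponent cannot be lowered below $m-1$.

### 5.2. The Exact Exponent on the Sphere

**Theorem 5.2 (Aligned fields).** *Let $x$ be uniform on $\mathbb S^{d-1}$. Consider $J\ge8$ aligned fields of size $5\le m<d$, and put*
$$s=\min\{2m/3-1,\ 2\lfloor\log_2J\rfloor-3\}.$$
*For every $\gamma>0$,*
$$\mathrm{Mem}_n(\eta)\le\gamma+C\,\eta^{-1}n^{-1/s}(\log n)^{m/2+1}.$$

The proof, in Appendix C, balances two constraints. A filter needs many small entries to hide a large readout from low-degree harmonics. Filters with many small entries occupy few cells of parameter space, and each cell can carry only a bounded amount of gradient energy. These constraints meet at $2m/3-1$. The second term in $s$ appears because cancellation of order $q$ requires $2^q$ aligned fields.

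**Corollary 5.3 (Matching bounds).** *In the setting of Theorem 5.2, let $m\ge6$ be divisible by three and $d\ge mJ$. Every aligned system has $N_\gamma(\eta)=\widetilde O(\eta^{-s})$. Some aligned system, with random sign labels, has $N_\gamma(\eta)=\widetilde\Theta(\eta^{-s})$ for all sufficiently small $\gamma$.*

*Proof.* The upper bound is Theorem 5.2 applied with $\gamma/2$. For the lower bound, take the cube with $q=\min\{m/3+1,\lfloor\log_2J\rfloor\}$, so that $2q-3=s$. Add $J-2^q$ disjoint fields on unused coordinates and apply Theorem 4.2. ∎

**Remark 5.4 (In-sample error).** Both upper bounds are proved for $2\,\mathbb E\sup_\theta|P_n[\xi(f_\theta-f^*)]|$. They then use the identity
$$\widehat R(f^*)-\widehat R(f)=2P_n[\xi(f-f^*)]-\|f-f^*\|_n^2.\tag{6}$$
They therefore also bound, in expectation, the largest in-sample error $\|f_\theta-f^*\|_n^2$ among stable networks that fit the sample at least as well as $f^*$.

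## 6. Discussion

We asked whether two parameterizations with the same functions and the same patches receive the same regularization from stability. Table 1 shows how far apart they can be. With $m=27$ and $J=1024$, the cube has capacity exponent exactly 17 under a dense readout. On the same inputs and fields, the exponent is at most 2 after pooling or untying the filters.

*Table 1. Worst-case exponent of $1/\eta$ in the noise-fitting capacity.*

| Architecture | Inputs and fields | Exponent |
|---|---|---|
| Pooled or unshared | Patches with densities | At most $2$ |
| Dense readout | Sphere, aligned, as in Corollary 5.3 | $\min\{2m/3-1,\ 2\lfloor\log_2J\rfloor-3\}$ |
| Dense readout | Patches with densities, even $m\ge4$ | Between $m-1$ and $m$ |

The patch cloud records where patches lie. It does not record polynomial relations among the patches of a single input, and a dense readout can exploit those relations. Small patches still help, since the patch size bounds the exponent.

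Several limitations remain. We have not closed the gap between $m-1$ and $m$, or found the exact exponent for non-aligned fields or for every $m$. The constants are not uniform in the dimension or the input law. The upper bounds say nothing about predictions away from the training inputs. Finally, the lower bound exhibits stable networks without showing that gradient descent reaches them.

## A. Proof of Theorem 4.2

### A.1. A Random Filter with Local Correlations

Put $\varepsilon=(n\log n)^{-1/s}$. Independently draw $u$ uniformly from $\mathbb S^{s-1}$ and $t$ uniformly from $[-2,2]$. Use the filter $\omega=((u,0)+\varepsilon e,\,t)$ with readout $\sigma$, and set $\tau_x=(u\cdot z-t)/\varepsilon$. The output and filter gradient are $\psi(x)=\varepsilon\Psi_x(\tau_x)$ and $G(x)=H_x(\tau_x)$, where
$$\Psi_x(\tau)=\sum_j\sigma_j\phi(\tau+e\cdot p_j),\qquad H_x(\tau)=\sum_j\sigma_j\mathbb 1\{\tau+e\cdot p_j>0\}\tilde p_j.$$

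Since $\sum_j\sigma_j\tilde p_j=0$, both functions vanish for $|\tau|>1$, and both are uniformly bounded. Their $i$th moments over $[-1,1]$ have the form $\sum_j\sigma_jQ(p_j)$ with $\deg Q\le i+2$. These moments therefore vanish for $i\le q-3$.

Define $\mathsf K(x,x')=\mathbb E_{u,t}[\psi(x)\psi(x')]$ and $\mathsf G(x,x')=\mathbb E_{u,t}[G(x)\cdot G(x')]$.

**Lemma A.1.** *On the support of the inputs, $|\mathsf K|\le C\varepsilon^3$, $|\mathsf G|\le C\varepsilon$ and $\mathsf K(x,x)=\frac{\varepsilon^3}4\int\Psi_x^2$. Both kernels vanish when $\|z-z'\|>2\varepsilon$.*

*Proof.* Given $u$, the variable $\tau_x$ has density $\varepsilon/4$ on $[-1,1]$. This proves the first three claims.

Let $\Delta=\|z-z'\|/\varepsilon>2$. The difference $\tau_{x'}-\tau_x$ depends only on $u$. Its density at $a\in[-\Delta,\Delta]$ is proportional to $(\Delta^2-a^2)^{(s-3)/2}$. Hence the joint density of $(\tau_x,\tau_{x'})$ on $[-1,1]^2$ is proportional to
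$$\big(\Delta^2-(\tau'-\tau)^2\big)^{q-3}.$$
Each monomial of this polynomial has degree at most $q-3$ in at least one variable. The vanishing moments finish the proof. ∎

### A.2. Fitting the Labels

By the third condition of Definition 4.1, $\Psi_x$ almost surely has a kink. So some $c_0>0$ satisfies $P(\int\Psi_x^2\ge c_0)\ge3/4$. Let $I$ be the set of samples $i$ such that $\int\Psi_{x_i}^2\ge c_0$ and $\|z_i-z_{i'}\|>4\varepsilon$ for all $i'\ne i$.

The following three events hold with probability $1-o(1)$.

1. We have $|I|\ge n/2$. Indeed, the expected fraction of samples violating the separation is at most $Cn\varepsilon^s=C/\log n$.
2. Each $z_i$ has fewer than $k=\lfloor\log n\rfloor$ other samples within distance $2\varepsilon$. The failure probability is at most $n(C/\log n)^k$.
3. For $h\in\{1,\mathbb 1_I\}$, every $j$ and every $\omega'\in\mathbb R^{m+1}$,
$$\|P_n[yh\,\mathbb 1\{\omega'\cdot\tilde p_j>0\}\tilde p_j]\|\le C\sqrt{\log n/n}.$$
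To see this, condition on the inputs and apply Hoeffding's inequality to each of the $O(n^{m+1})$ gate patterns.

Work on these events. Let $A=\min\{A_0,\,4n^{-1/s}/(\eta\log n)\}$ for a small constant $A_0\le1/2$. Set
$$a(u,t)=\sum_{i\in I}\frac{Ay_i\,\psi(x_i)}{\mathsf K(x_i,x_i)},\qquad F(x)=\mathbb E_{u,t}[a\,\psi(x)]=\sum_{i\in I}Ay_i\frac{\mathsf K(x,x_i)}{\mathsf K(x_i,x_i)}.$$
By Lemma A.1, at most one summand of $F$ is nonzero at any point of the support. Moreover,
$$F(x_i)=Ay_i\mathbb 1\{i\in I\},\qquad|F|\le CA\le\tfrac12,\qquad\mathbb Ea^2\le CnA^2\varepsilon^{-3}.$$
In particular, $1-\widehat R(F)=\frac{|I|}n(2A-A^2)\ge3A/4$.

### A.3. A Finite Stable Network

Draw $K$ independent copies $(\omega_k,a_k)$ of $(\omega,a)$ and discard those with $a_k=0$. For $\lambda>0$, use $\beta=0$, filters $\frac{|a_k|}{\lambda\sqrt K}\omega_k$, and readouts $\frac{\lambda\operatorname{sign}a_k}{\sqrt K}\sigma$.

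Almost surely no training preactivation is zero. The network averages $K$ bounded, uniformly Lipschitz copies of $a\psi$. It therefore converges to $F$ uniformly on the support, almost surely, as $K\to\infty$.

We bound $\|T\|$ by the sum of the norms of its three diagonal blocks.

- The output bias contributes $1$.
- The Gram matrix of the filter block is dominated by a matrix converging to $\frac{\lambda^2}n[\mathsf G(x_i,x_{i'})]$. By Lemma A.1 and the second event, its absolute row sums are at most $C\lambda^2\varepsilon\log n/n$.
- The readout block has trace at most $\frac C{\lambda^2K}\sum_ka_k^2$. The limit of this bound is at most $CnA^2/(\lambda^2\varepsilon^3)$.

Choose $\lambda^2=nA/(\varepsilon^2\sqrt{\log n})$. The residuals converge to $-y_i(1-A\mathbb 1\{i\in I\})$, so the third event controls (3). For large $K$,
$$\lambda_{\max}(\nabla^2\mathcal L)\le1+\frac{CA\sqrt{\log n}}\varepsilon+C\sqrt{\frac{\log n}n}\le1+\frac C\eta(\log n)^{1/s-1/2}.$$
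Since $s\ge3$ and $\eta\le1$, this is at most $2/\eta$ for $n\ge n_0$. For large $K$ we also have $|f_\theta|\le1$ and $1-\widehat R(f_\theta)\ge A/2$.

Here $f^*=0$ and $\widehat R(f^*)=1$. The three events hold together with probability at least $1/2$, so $\mathrm{Mem}_n(\eta)\ge A/4$. ∎

## B. Proofs of Theorem 5.1 and Proposition 3.2

We may assume that $n$ is large, by increasing $C$. For any fixed set $\Omega$ with $P(\Omega^c)\le\gamma/4$, identity (6) gives
$$\mathrm{Mem}_n(\eta)\le2\,\mathbb E\sup_\theta|P_n[\xi(f_\theta-f^*)]|\le\gamma+\frac C{\sqrt n}+2\,\mathbb E\sup_\theta|P_n[\xi\mathbb 1_\Omega f_\theta]|.\tag{7}$$
Events of probability $O(1/n)$ contribute $O(1/n)$ to this bound.

### B.1. Projecting Out Uncertain Patches

Fix a filter $\omega$ with readout $v$ and gradient $G$. Put $\hat\omega=\omega/\|\omega\|_\infty$ and $\delta_l=2^{-l}$. Obtain $\nu^l$ by rounding each entry of $\hat\omega$ toward zero to a multiple of $\delta_l$. One entry equals $\pm1$, so $\nu^l$ has at most $C\delta_l^{-m}$ possible values. Define
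$$A_l(x)=\{j:|\nu^l\cdot\tilde p_j|\le(m+1)\delta_l\}.$$
We have $\|\tilde p_j\|_1\le m+1$, $\|\hat\omega-\nu^l\|_\infty\le\delta_l$ and $\|\nu^{l+1}-\nu^l\|_\infty\le\delta_l/2$. These give three facts.

- **(a)** $A_0=[J]$ and $A_{l+1}\subset A_l$.
- **(b)** For $j\notin A_l$, the numbers $\hat\omega\cdot\tilde p_j$ and $\nu^l\cdot\tilde p_j$ have the same sign.
- **(c)** For $j\in A_l$, we have $|\hat\omega\cdot\tilde p_j|\le2(m+1)\delta_l$.

Let $\Pi_l(x)$ be the orthogonal projector onto $\operatorname{span}\{\tilde p_j:j\in A_l(x)\}$, and put $G^l=(\mathrm{Id}-\Pi_l)G$. By (a) and (b),
$$G^0=0,\qquad G^{l+1}-G^l=\Pi_lG^{l+1},\qquad G^l=(\mathrm{Id}-\Pi_l)\sum_jv_j\mathbb 1\{\nu^l\cdot\tilde p_j>0\}\tilde p_j.\tag{8}$$

**Lemma B.1 (Energy per cell).** *For $\theta\in\Theta(\eta)$, the filters with a given value of $\nu^l$ satisfy $\sum_k\|G_k^l\|_n^2\le(m+1)J\Lambda$.*

*Proof.* As $v$ varies, the last expression in (8) ranges over a space $\mathcal U$ of vector fields on the sample. This space depends only on $\nu^l$ and has dimension at most $J$. Each of its members is pointwise orthogonal to $G_k-G_k^l=\Pi_lG_k$. Hence $G_k^l$ is the orthogonal projection of $G_k$ onto $\mathcal U$.

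For a unit vector $H\in\mathcal U$, apply (4) to each of its $m+1$ components. Cauchy–Schwarz gives $\sum_k(P_n[H\cdot G_k])^2\le(m+1)\Lambda$. Now sum over an orthonormal basis of $\mathcal U$. ∎

### B.2. Chaining

Let $\kappa(x)$ be the least number such that
$$\|\operatorname{Proj}_{\operatorname{span}\{\tilde p_j:j\in A\}}\omega\|\le\kappa(x)\max_{j\in A}|\omega\cdot\tilde p_j|$$
for all nonempty $A\subset[J]$ and all $\omega$. It is finite for every $x$, because both sides depend only on the projection and define norms on the span.

For a set $\mathcal K$ of filters, write
$$W^2=\sum_{k\in\mathcal K}\|\omega_k\|^2,\qquad E_l=\sum_{k\in\mathcal K}\|G_k^{l+1}-G_k^l\|_n^2.$$

**Lemma B.2.** *Fix the inputs, an integer $L\le\log_2n$, and a set $\Omega$ on which $\kappa(x)\le\kappa$. With probability at least $1-1/n$ over the labels, the following holds. For every $\theta\in\Theta(\eta)$ and every $\mathcal K$ such that $f_\theta-\sum_{k\in\mathcal K}\psi_k$ is affine on $\Omega$,*
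$$|P_n[\xi\mathbb 1_\Omega f_\theta]|\le C\sqrt{\frac{\log n}n}\Big(1+W\sqrt\Lambda+\kappa W\sum_{l<L}\delta_l\sqrt{E_l}+\kappa W\delta_L\sqrt{n\Lambda}\Big).$$

*Proof.* Write $\mathbb 1_\Omega\,\hat\omega\cdot G=\sum_{l\le L}g^l$, where
$$g^l=\mathbb 1_\Omega\,\hat\omega\cdot(G^{l+1}-G^l)\quad(l<L),\qquad g^L=\mathbb 1_\Omega\,\hat\omega\cdot\Pi_LG.$$
On $\Omega$, fact (c) gives $\|\Pi_l\hat\omega\|\le C\kappa\delta_l$. By (8),
$$\|g^l\|_n\le C\kappa\delta_l\|G^{l+1}-G^l\|_n\quad(l<L),\qquad\|g^L\|_n\le C\kappa\delta_L\|G\|_n.$$

Fix $\nu^L$ and the gates on the training patches. There are $n^{O(1)}$ such choices. Each $g^l$ is then bilinear in $(\hat\omega,v)$, so its sample values lie in a fixed space of dimension at most $(m+1)J$. Add to this list the space of affine functions multiplied by $\mathbb 1_\Omega$.

Apply Hoeffding's inequality on a $1/2$-net of the unit sphere of each listed space. With probability at least $1-1/n$, every $g$ in every such space satisfies
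$$|P_n[\xi g]|\le C\|g\|_n\sqrt{\log n/n}.$$
Multiply the bounds for $g_k^l$ by $\|\omega_k\|_\infty$ and sum, using Cauchy–Schwarz and (5). The affine remainder, multiplied by $\mathbb 1_\Omega$, has empirical norm at most $1+W\sqrt\Lambda$ by (5). ∎

### B.3. Proof of Theorem 5.1

Define a depth by
$$\rho(x)=\min_j\ \min\{P\phi(\omega\cdot\tilde p_j):\|\omega\|_\infty=1,\ \omega\cdot\tilde p_j(x)\ge0\}.$$
The boundary of a convex set is Lebesgue-null. So almost surely each $p_j(x)$ is interior to the convex hull of the support of its law. A nonzero affine function that is nonnegative at such a point is positive somewhere on that support. Compactness now gives $\rho(x)>0$ almost surely.

Choose constants $\rho,\kappa>0$ so that $\Omega=\{\rho(x)\ge\rho,\ \kappa(x)\le\kappa\}$, intersected with the support, has probability at least $1-\gamma/4$. Let $\mathcal K$ contain the filters that are active on some patch of some point of $\Omega$. All other filters vanish on $\Omega$.

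By a finite net and Hoeffding's inequality, with probability at least $1-1/n$,
$$|(P_n-P)\phi(\hat\omega\cdot\tilde p_j)|\le\rho/2\qquad\text{for all }\hat\omega,j.$$
Each $k\in\mathcal K$ then has $P_n\phi(\hat\omega_k\cdot\tilde p_j)\ge\rho/2$ for some $j$. Thus (4) with $h=1$ gives $W^2\le C\Lambda$.

Lemma B.1 and (8) give $E_l\le C\Lambda\delta_l^{-m}$. Take $L=\lceil m^{-1}\log_2n\rceil$. Since $m>2$, the sum in Lemma B.2 is bounded by a constant times its last term. The resulting bound is $C\Lambda n^{-1/m}\sqrt{\log n}$. Insert it into (7) and use $\Lambda\le C/\eta$. ∎

### B.4. Proof of Proposition 3.2

For a unit $k$ with output weight $v_k$, let $\bar P_n$ average over the training patches that it sees. Theorems 5.3 and G.5 of Liang et al. (2026a) imply, for stable networks with $|f_\theta|\le1$,
$$\sum_k|v_k|\ \bar P_n\phi(\omega_k\cdot\tilde p)\ \bar P_n\mathbb 1\{\omega_k\cdot\tilde p>0\}\le C/\eta.$$

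Use the set $\Omega$ and the event from B.3. For a unit active on $\Omega$, the two averages are at least $c\|\omega_k\|$ and $c$. These units therefore satisfy $\sum_k|v_k|\|\omega_k\|\le C/\eta$, and hence $|\beta|\le C/\eta$.

Symmetrization and contraction give $\mathbb E\sup_{\hat\omega,j}|P_n[\xi\mathbb 1_\Omega\phi(\hat\omega\cdot\tilde p_j)]|\le C/\sqrt n$. The claim follows from (7). ∎

## C. Proof of Theorem 5.2

Choose $t_0<1$ and $\kappa$ so that
$$\Omega=\{\max_j\|p_j\|\le t_0,\ \kappa(x)\le\kappa\}$$
has probability at least $1-\gamma/4$. This is possible because $m<d$. Let $\mathcal K=\{k:|b_k|\le t_0\|w_k\|\}$. Every other filter is affine on $\Omega$. For $k\in\mathcal K$ we have $P\phi(\hat\omega_k\cdot\tilde p_j)\ge c$, so $W^2\le C\Lambda$ as in B.3.

Set $L=\lceil s^{-1}\log_2n\rceil$. We will show that, with probability at least $1-1/n$ over the inputs, every stable network satisfies
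$$E_l\le C\Lambda(\log n)^{m+1}\delta_l^{-s}\qquad(l<L).\tag{9}$$
Since $s>2$, Lemma B.2 and (7) then prove the theorem.

**Notation.** From now on, $(w,b)$ denotes a normalized filter, with $\|(w,b)\|_\infty=1$. Normalization does not change $G$. Call the filter *central* if $|b|\le t_1\|w\|$, where $t_1=(1+t_0)/2$. A slot $r^*$ maximizing $|w_r|$ then has $|w_{r^*}|\ge m^{-1/2}$.

For a set $R$ of slots, an *$R$-cluster* is a maximal family of fields having the same coordinates in those slots. Put
$$B_R(v)=\max_{R\text{-clusters }\mathcal C}\Big\|\sum_{j\in\mathcal C}v_j\pi_j\Big\|,\qquad V_U=\sum_{j:\,U\subset S_j}v_j,\qquad Z_\tau(\omega)=\{x:\min_j|\omega\cdot\tilde p_j|\le\tau\}.$$
Each nonzero entry in row $r$ of $\sum_{j\in\mathcal C}v_j\pi_j$ equals $V_U$ for some set $U$ occupying the slots $R\cup\{r\}$. All rows have the same sum, namely $\sum_{j\in\mathcal C}v_j$.

### C.1. Sampling

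We use the relative Vapnik–Chervonenkis inequality (Boucheron et al., 2005, Theorem 5.1). For a class of sets of finite VC dimension, with probability at least $1-1/n$, every set $A$ in the class satisfies
$$|P_nA-PA|\le C\big(\sqrt{PA\log n/n}+\log n/n\big).$$

Consider the functions that are polynomial of degree at most $m+2$ on each face of an arrangement of at most $3J$ hyperplanes. Their superlevel sets form such a class. For $0\le g\le1$, Cauchy–Schwarz gives
$$\int_0^1\sqrt{P(g>z)}\,dz\le1/n+\sqrt{Pg^2\log n}.$$
Put $\tau_n=(\log n)^2/n$, and integrate over the levels of the positive and negative parts. Every such function then satisfies
$$|(P_n-P)g|\le C\big(\sqrt{\tau_nPg^2}+\tau_n\|g\|_\infty\big).\tag{10}$$

We work on this event. For $g\ge0$ it implies $P_ng\ge\frac12Pg-C\tau_n\|g\|_\infty$. For central filters we have $PZ_\tau\le C\tau$, and hence $P_nZ_\tau\le C(\tau+\tau_n)$.

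### C.2. Jumps Have Visible Energy

**Lemma C.1.** *Let $\omega$ be central. Put $R=\operatorname{supp}w$, $\varepsilon=\min_{r\in R}|w_r|$ and $B=B_R(v)$. Then $\|G(x)\|\le CB$ everywhere on the sphere, and $P\|G\|^2\ge c\varepsilon B^2$. Moreover, there are constants $c_*\le1\le C_*$ such that $\varepsilon\ge C_*\tau_n$ implies*
$$P_n\big[\|G\|^2\,\mathbb 1\{x\notin Z_{c_*\varepsilon}(\omega)\}\big]\ge\tfrac18P\|G\|^2.$$

*Proof.* Put $u=w/\|w\|$ and $t=b/\|w\|$. All fields in an $R$-cluster have the same gate $\mathbb 1\{a\cdot x>t\}$, where $a=\pi_j^\top u$. This proves the pointwise bound.

Take a cluster attaining $B$, with normal $a$, matrix $M=\sum v_j\pi_j$ and sum $\bar v=\sum v_j$. Write $x=za+\sqrt{1-z^2}\,\zeta$. Here $\zeta$ is uniform on the unit sphere of $a^\perp$ and independent of $z$. Let $x_0$ be the corresponding point with $z=t$.

By alignment, the normal $a'$ of any other cluster has an entry of size at least $c\varepsilon$ at a coordinate where $a$ vanishes. Thus $a'\cdot x_0$ has density at most $C/\varepsilon$. For a small constant $c_1$, with probability at least $3/4$ all these normals satisfy $|a'\cdot x_0-t|\ge c_1\varepsilon$.

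The jump of $G$ at $x_0$ is $(Mx_0,-\bar v)$. Since $Ma=\bar vu$, its norm is at least $c(|\bar v|+\|M\zeta\|)$. This is at least $c'B$ with probability at least $3/4$.

Fix $\zeta$ satisfying both events, and let $|z-t|\le c_2\varepsilon$ for a small constant $c_2$. The other gates do not change in this range. On each side of $z=t$, the field $G$ varies by at most $Cc_2B$. So $\|G\|\ge c'B/4$ on at least one side. The density of $z$ is bounded below there, which gives $P\|G\|^2\ge c\varepsilon B^2$.

Finally, $Z_{c_*\varepsilon}$ carries population energy at most $Cc_*\varepsilon B^2$. For small $c_*$ this is at most half the total. By (10), the empirical energy outside it is at least $\frac14P\|G\|^2-C\tau_nB^2$. Take $C_*$ large. ∎

### C.3. Low Frequencies Bound the Marginals of the Readout

Let $\mathcal H$ be an orthonormal basis of the spherical harmonics of degree at most $m+1$. Put $\chi^2=\sum_{h\in\mathcal H}\|P[hG]\|^2$.

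**Lemma C.2.** *Let $\omega$ be central. Let $U$ be a subset of a field, occupying the slots $R'\cup\{r\}$, where $r^*\in R'$ and $r\notin R'$. Then $|V_U|\prod_{r'\in R'}|w_{r'}|\le C\chi$.*

*Proof.* For a polynomial $Q$ on $\mathbb R^d$, put $F_Q(w)=\sum_jv_jQ(\pi_j^\top w)$. If $Y$ is harmonic and homogeneous of degree $i$, the Funk–Hecke formula gives
$$P[Y\psi]=\|w\|^{1-i}\mu_i(b/\|w\|)\,F_Y(w).$$
Here $\mu_i(t)$ is the $i$th Gegenbauer coefficient of $z\mapsto\phi(z-t)$.

The left side has gradient $P[YG]$ in $\omega$, and its value is $\omega\cdot P[YG]$. The quotient rule therefore gives
$$|F_Y(w)|+\|\nabla F_Y(w)\|\le C\|P[YG]\|\qquad\text{whenever }|\mu_i(b/\|w\|)|\ge c.\tag{11}$$

On $(-1,1)$ we have $\mu_0,\mu_1>0$. For $i\ge2$, apply Rodrigues' formula and integrate by parts twice. This shows that $\mu_i(t)$ is a nonzero multiple of $(1-t^2)^{(d+1)/2}$ times the orthogonal polynomial of degree $i-2$ for that weight. Consecutive orthogonal polynomials have no common zero, so consecutive $\mu_i$ have none in $(-1,1)$.

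Now let $i=|U|$. By compactness, at each $|t|\le t_1$ either $|\mu_i(t)|\ge c$, or both $|\mu_{i-1}(t)|\ge c$ and $|\mu_{i+1}(t)|\ge c$.

Let $\alpha\in U$ be the coordinate in slot $r^*$, and put $Q_0=\prod_{\alpha'\in U\setminus\{\alpha\}}x_{\alpha'}$. In the first case, take the harmonic polynomial $Q=Q_0x_\alpha$. In the second, take
$$Q=Q_0x_\alpha^2=Y+\frac{\|x\|^2Q_0}{d+2i-2}.$$
Here $Y$ and $Q_0$ are harmonic of degrees $i+1$ and $i-1$. In either case, (11) and $\|\pi_j^\top w\|=\|w\|$ give $\|\nabla F_Q(w)\|\le C\chi$.

By alignment, $F_Q(w)$ equals $V_Uw_r\prod_{r'\in R'}w_{r'}$ in the first case, and $w_{r^*}$ times this in the second. Differentiate in $w_r$ and use $|w_{r^*}|\ge m^{-1/2}$. ∎

Stability controls empirical averages, and very thin slabs may contain no samples. The next lemma handles them.

**Lemma C.3.** *There are numbers $\chi_k$, $k\in\mathcal K$, with $\sum_k\chi_k^2\le C\Lambda(\log n)^2$ such that the conclusion of Lemma C.2 holds for filter $k$, with $\chi_k$ in place of $\chi$, whenever $|w_{r'}|\ge\delta_L$ for all $r'\in R'$.*

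*Proof.* Put $\Gamma=m/c_*$. Consider the $m+1$ intervals $(\tau,\Gamma\tau]$ with $\tau=C_*\tau_n\Gamma^i$ and $0\le i\le m$. One of them contains no $|w_r|$. For that $\tau$, set to zero all entries of $w$ of size at most $\tau$.

For large $n$, the new filter $\omega'$ is central and retains every entry of size at least $\delta_L$. Let $G'$, $B'$ and $\chi_k$ be the quantities of Lemmas C.1 and C.2 for $\omega'$ with the same readout. Lemma C.2 gives the required conclusion, so it remains to bound $\sum_k\chi_k^2$.

We have $G=G'$ outside $Z=Z_{m\tau}(\omega')$, and $P_nZ\le C\tau_n$. Every nonzero entry of $w'$ exceeds $\Gamma\tau$ in size. Lemma C.1 therefore yields
$$\|G\|_n^2\ge\tfrac18P\|G'\|^2\ge c\tau_nB'^2.$$
For $h\in\mathcal H$, inequality (10) and Cauchy–Schwarz now give
$$\|P[hG']-P_n[hG]\|\le C\Big(\sqrt{\tau_nP\|G'\|^2}+\tau_nB'+\sqrt{\tau_n}\,\|G\|_n\Big)\le C\sqrt{\tau_n}\,\|G\|_n.$$
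Square and sum over $k$ and $h$. By (4) and (5), $\sum_k\chi_k^2\le C\Lambda(1+n\tau_n)$. ∎

### C.4. Cancellation Needs Many Fields

For a function on a finite product set, a *marginal of order $i$* fixes $i$ arguments and sums over the others.

**Lemma C.4.** *If a nonzero function has all marginals of orders $0,\dots,q$ equal to zero, then its support has at least $2^{q+1}$ points.*

*Proof.* The total sum is zero, so the support has at least two points. This settles $q=0$. For $q\ge1$, some argument takes two values on the support. Fixing it at each value gives two nonzero functions whose marginals vanish up to order $q-1$. Apply induction to both. ∎

### C.5. Proof of (9)

Fix $l<L$ and put $\delta=\delta_{l+1}$. For each filter in $\mathcal K$, let $R=\{r:|w_r|\ge\delta\}$. Filters with $R=\emptyset$ have at most two values of $\nu^{l+1}$, so they contribute at most $C\Lambda$ by Lemma B.1. Assume from now on that $r^*\in R$.

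The gates of $\nu^{l+1}$ are constant on $R$-clusters, so (8) gives $\|G^{l+1}(x)\|\le CB_R(v)$. By fact (c), the increment $G^{l+1}-G^l$ vanishes outside $Z_{4(m+1)\delta}$. Since $\delta\ge\tau_n$ for large $n$,
$$\|G^{l+1}-G^l\|_n^2\le C\delta\,B_R(v)^2.\tag{12}$$

**The bound in $J$.** Let $q=\lfloor\log_2J\rfloor$. Fix a slot $r\ne r^*$ and a coordinate $\alpha$ in slot $r^*$. Consider $U\mapsto V_U$ on the sets $U\ni\alpha$ having one coordinate in each slot of $R\cup\{r\}$. This is a function on a product set, supported on a fixed set of at most $J<2^{q+1}$ points.

By Lemma C.4 and equivalence of norms, it is bounded by $C$ times its largest marginal of order between $1$ and $q$. Each such marginal is some $V_{U'}$ with $\alpha\in U'$, $2\le|U'|\le q+1$, and at most one slot outside $R$. Lemma C.3 gives $|V_{U'}|\le C\chi_k\delta^{1-q}$.

This bounds every row $r\ne r^*$ of each cluster matrix. Row $r^*$ has a single possibly nonzero entry, which is the common row sum. Hence $B_R(v_k)\le C\chi_k\delta^{1-q}$, and (12) yields
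$$E_l\le C\Lambda(\log n)^2\,\delta^{-(2q-3)}.\tag{13}$$

**The bound in $m$.** Divide the filters into at most $(L+2)^m$ classes, according to $R$ and the dyadic sizes $\varepsilon_r=2^{\lfloor\log_2|w_r|\rfloor}$ for $r\in R$. Fix a class, put $D=\prod_{r\in R}\varepsilon_r$, and let $E$ be its contribution to $E_l$.

Within the class, $\nu^{l+1}$ takes at most $CD\delta^{-|R|}$ values. Indeed, slot $r\in R$ has $O(\varepsilon_r/\delta)$ choices and the bias has $O(1/\delta)$. One entry equals $\pm1$, which removes a factor of $1/\delta$.

*Case $R\ne[m]$.* Lemma B.1 and (8) give
$$E\le C\Lambda D\delta^{-|R|}.$$
Lemma C.3 with $R'=R$ bounds the rows $r\notin R$ of each cluster matrix, and the common row sum bounds the others. Thus $B_R(v_k)\le C\chi_k/D$, and (12) gives
$$E\le C\Lambda(\log n)^2\,\delta D^{-2}.$$
Take the geometric mean of these two bounds with weights $2/3$ and $1/3$. The factor $D$ cancels. Since $|R|\le m-1$,
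$$E\le C\Lambda(\log n)\,\delta^{(1-2|R|)/3}\le C\Lambda(\log n)\,\delta^{1-2m/3}.$$

*Case $R=[m]$.* Put $\varepsilon=\min_r\varepsilon_r\ge\delta$. Choose $l'$ with $c_*\varepsilon/2<2(m+1)\delta_{l'}\le c_*\varepsilon$. Then $G^{l'}=G$ outside $Z_{c_*\varepsilon}$. The clusters are single fields, so Lemma C.1 gives $\|G_k^{l'}\|_n^2\ge c\varepsilon\|v_k\|^2$.

The class has at most $CD\varepsilon^{-m}$ values of $\nu^{l'}$. By Lemma B.1, summing over the class,
$$\sum_k\|v_k\|^2\le C\Lambda D\varepsilon^{-m-1}.$$
Next apply Lemma C.3 with $U=S_j$, taking $r\ne r^*$ to be a smallest slot. Since $V_{S_j}=v_j$, this gives
$$\sum_k\|v_k\|^2\le C\Lambda(\log n)^2\,\varepsilon^2D^{-2}.$$
The same geometric mean bounds the sum by $C\Lambda(\log n)\varepsilon^{-2m/3}$. By (12) and $\varepsilon\ge\delta$, we again have $E\le C\Lambda(\log n)\delta^{1-2m/3}$.

Summing over the classes gives $E_l\le C\Lambda(\log n)^{m+1}\delta^{-(2m/3-1)}$. Together with (13), this proves (9) and completes the proof of Theorem 5.2. ∎
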